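\documentclass[12pt]{article}

\usepackage[margin = 1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsfonts, amsmath, amssymb, amsthm, hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\TV}{TV}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{The price of choosing between prediction methods in large-scale multivariate linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
  We ask whether data can be used to choose between prediction methods in Gaussian multivariate linear regression with $n$ observations, $p < n$ features, $q$ outcomes and unknown error covariance. We define the price of tuning as the minimax excess risk over the better of two given methods, for the worst such pair, as a fraction of the risk of ordinary least squares. For unrestricted coefficients and weakly dependent errors whose covariance may be nearly singular, we show that if $q \to \infty$ and $q/(n-p) \to \gamma$, the price is asymptotically between $1 - 3/\gamma$ and $\gamma/(1+\gamma)$. Tuning is thus free when $q \ll n-p$, while for $q \gg n-p$ no procedure has an asymptotically better guarantee than discarding both methods and using least squares. For fixed $n$ the price stays away from zero even with bounded coefficients and any fixed bound $\kappa > 1$ on the condition number. Under the same bounds, if the coefficient vectors are instead independent draws from an unknown distribution, then $\exp\{o(q^{1/2})\}$ arbitrary methods can be compared at no asymptotic cost.
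\end{abstract}

\section{Introduction} \label{introduction}

This paper concerns multivariate regression with many outcomes, as when thousands of genes are imputed from a small panel of probes. The training data are a fixed $n \times p$ design $X$ of rank $p < n$, with rows $X_i^\top$, and an $n \times q$ matrix $Y$ with rows $Y_{i\cdot}^\top$, where
\begin{equation} \label{setup}
  Y_{i\cdot} = B^\top X_i + \epsilon_i, \quad \epsilon_i \sim N(0, \Sigma) \text{ independently}.
\end{equation}
Both the $p \times q$ matrix $B$, whose columns we denote by $B_k$, and the positive definite matrix $\Sigma$ are unknown. The target is the mean response $B^\top X_0$ at a new covariate vector $X_0 \neq 0$.

Many methods improve on ordinary least squares by sharing information across outcomes, and one must choose among them and among their tuning parameters. \citet{wang2021linear} argued that a large number of outcomes can make this choice essentially free. They minimized an unbiased risk estimate over a family of linear shrinkage rules and matched the best member of the family as $q \to \infty$. Their results require only weak dependence between the outcomes, impose no sparsity or rank condition on $B$, and allow $n$ to stay fixed. They suggested carrying the approach to more complex rules by means of Stein's lemma. They also pointed out that the usual link between compound decisions \citep{robbins1951} and empirical Bayes rests on independent outcomes. This leaves two basic questions. Can many outcomes be used to tune an arbitrary method? Does it matter whether the coefficients are fixed or random?

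For known $\Sigma$, \citet{stein1981} gives an unbiased risk estimate for essentially every smooth rule, and oracle inequalities are available for broad classes of candidates \citep{leung2006, bellec2021}. For unknown $\Sigma$, risk estimates have been derived for particular families, by \citet{gleser1986} when the residual covariance matrix is invertible and by \citet{chetelat2012}, under invariant loss, when it is singular. The difficulty is that a rule may itself use the residuals, as does that of \citet{breiman1997}, so that they no longer give an independent estimate of $\Sigma$. Recent empirical Bayes theory allows general correlation \citep{chen2026, han2026}, but treats estimation of the prior and coordinatewise rules. On the negative side, \citet{luo2024} showed that black-box algorithms are hard to compare when nothing is assumed about the data. That does not settle the matter in model \eqref{setup}, where the data are Gaussian and the candidates are completely known.

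We answer both questions. For fixed coefficients, the worst-case price of tuning passes from zero to its largest possible value as $q$ passes through the order of $n - p$, and we bound it from both sides. The lower bound applies to every way of choosing between or combining the candidates, including risk estimation and cross-validation. It uses specially constructed candidates and nearly singular covariance matrices, but a second construction shows that for fixed $n$ a positive price remains for well-conditioned ones. For bounded, independent and identically distributed coefficient vectors and the same well-conditioned matrices, we construct a rule whose price vanishes with $n$ fixed. Under unknown dependence the compound and empirical Bayes problems therefore have different answers at first order.

\section{Method} \label{method}

A rule $\delta$ is a measurable function of $Y$ with values in $\mathbb{R}^q$, which may depend on $X$ and $X_0$. Its loss and risk are
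\[
  \ell_q(\delta) = \frac{1}{q} \Vert \delta(Y) - B^\top X_0 \Vert^2,
  \quad
  R(B, \Sigma, \delta) = E \ell_q(\delta).
\]
Let $\delta^{\rm ols}$ be the ordinary least squares rule. For a class $\mathcal{S}$ of covariance matrices and $0 < h \le \infty$, we define the price of tuning as
\begin{equation} \label{price}
  \rho_q(\mathcal{S}, h)
  =
  \sup_{\delta_1, \delta_2} \, \inf_{\delta} \, \sup_{\Sigma \in \mathcal{S}, \, \max_k \Vert B_k \Vert \le h}
  \frac{R(B, \Sigma, \delta) - \min_{j = 1, 2} R(B, \Sigma, \delta_j)}{R(B, \Sigma, \delta^{\rm ols})}.
\end{equation}
The infimum is over all rules of finite risk. These may be randomized, may depend on the candidates $\delta_1$ and $\delta_2$ in any way, and need not return either of them. Taking $\delta_1 = 0$ and $B = 0$ shows that $\rho_q \geq 0$, and taking $\delta = \delta^{\rm ols}$ shows that $\rho_q \le 1$. A price of one means that for some pair of candidates, no rule has a better guarantee than the one that ignores them.

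It is convenient to rotate the observations. Let $m = n - p$ and $c_0^2 = X_0^\top (X^\top X)^{-1} X_0$. Take an orthonormal basis $o_1, \ldots, o_n$ of $\mathbb{R}^n$ in which $o_1 = X (X^\top X)^{-1} X_0 / c_0$ and $o_1, \ldots, o_p$ span the columns of $X$. The vectors $Y^\top o_i$ are independent, and we write them as
\begin{equation} \label{canonical}
  Z \sim N(\theta, \Sigma), \quad
  U_j \sim N(\nu_j, \Sigma), \ 2 \le j \le p, \quad
  W_i \sim N(0, \Sigma), \ 1 \le i \le m.
\end{equation}
Here $\theta = B^\top X_0 / c_0$, and $B \mapsto (\theta, \nu_2, \ldots, \nu_p)$ is a linear bijection. Since \eqref{price} is a ratio, we may compute it for the problem of estimating $\theta$ under the loss $\Vert \delta - \theta \Vert^2$. Least squares is then the rule $Z$, with risk $\tr \Sigma$.

We now define two procedures. The first is for fixed coefficients. Let $W$ be the matrix with rows $W_i^\top$, and put
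\[
  S = \frac{W^\top W}{m + q + 1}, \quad
  \hat{s} = \frac{\tr (W^\top W)}{m}, \quad
  t = (\Vert S \Vert_F \, \hat{s})^{-1/4}.
\]
Draw $\xi \sim N(0, I_q)$ and let $\tilde{Z} = Z + t S \xi$. Define
\begin{equation} \label{rule1}
  \hat{\delta} = \text{projection of } \tilde{Z} - \xi / t \text{ onto the affine hull of } \tilde{Z}, \ \delta_1(\tilde{Z}, U, W), \ \delta_2(\tilde{Z}, U, W).
\end{equation}
Adding and subtracting noise in this way goes back to the little bootstrap of \citet{breiman1992}; see also \citet{oliveira2024}.

The second procedure is for random coefficients and candidates $\delta_1, \ldots, \delta_K$. Let $y_k \in \mathbb{R}^n$ be the $k$th column of $Y$, and let $I_1, \ldots, I_q$ be independent Bernoulli variables with a small mean $\alpha$. If $I_k = 1$, obtain $\tilde{y}_k$ by adding to $y_k$ an independent vector that is uniform on a centered ball of volume $v$. Otherwise let $\tilde{y}_k = y_k$. Run each candidate once on the perturbed matrix $\tilde{Y}$, and return the $\delta_j(\tilde{Y})$ that minimizes
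\begin{equation} \label{rule2}
  \frac{1}{q} \sum_{k = 1}^q \left\{ \delta_{jk}(\tilde{Y})^2 - 2 \omega_k \delta_{jk}(\tilde{Y}) \right\},
  \quad
  \omega_k = \frac{v I_k}{\alpha} w(y_k, \tilde{y}_k).
\end{equation}
The weight function $w$, constructed in Appendix \ref{appendix:D}, makes $\omega_k$ a proxy for $X_0^\top B_k$. It depends on the estimated distribution of the coefficients and not on $\Sigma$. Related devices exploit independent noise to denoise an arbitrary signal \citep{weissman2005, batson2019}. Here the roles are reversed, because it is the signal that is independent across outcomes.

\section{Theoretical properties} \label{theory}

\subsection{Theoretical results for fixed coefficients} \label{sec:fixed}

Let $\lambda_1(\cdot)$ denote the largest eigenvalue of a matrix. Our first result bounds the excess risk of \eqref{rule1} in finite samples.

\begin{theorem} \label{theorem1}
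  There is an absolute constant $C$ such that for all $\delta_1$, $\delta_2$, $B$ and $\Sigma$,
  \[
    \frac{R(B, \Sigma, \hat{\delta}) - \min_j R(B, \Sigma, \delta_j)}{R(B, \Sigma, \delta^{\rm ols})}
    \le
    \frac{q + 1}{m + q + 1} + C \left\{ \frac{\lambda_1(\Sigma)}{\tr \Sigma} \right\}^{1/4}.
  \]
\end{theorem}

The second term reflects the dependence between the outcomes. The first does not, and it tends to one in the large-scale regime. Our main result shows that this cannot be avoided. As in \citet{wang2021linear}, we measure dependence through the matrix $\vert \Sigma \vert$ of absolute values of the entries of $\Sigma$. Let
\[
  \mathcal{W} = \{ \Sigma \succ 0 : 1/2 \le \Sigma_{kk} \le 2 \text{ for all } k, \ \lambda_1(\vert \Sigma \vert) \le 4 \}.
\]
This is much more restrictive than their condition $\lambda_1(\vert \Sigma \vert) / (qn) \to 0$.

\begin{theorem} \label{theorem2}
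  For every $X$, $X_0$ and $q$,
  \[
    \rho_q(\mathcal{W}, \infty) \geq 1 - \frac{3m + 5}{q}.
  \]
\end{theorem}

Because $\lambda_1(\Sigma) / \tr \Sigma \le 8 / q$ on $\mathcal{W}$, the two theorems combine as follows.

\begin{corollary} \label{corollary}
  If $q \to \infty$ and $q / (n - p) \to \gamma \in [0, \infty]$, then
  \[
    1 - \frac{3}{\gamma} \le \liminf \rho_q(\mathcal{W}, \infty) \le \limsup \rho_q(\mathcal{W}, \infty) \le 1 - \frac{1}{1 + \gamma}.
  \]
  In particular, the price tends to zero if $\gamma = 0$, and it tends to one if and only if $\gamma = \infty$.
\end{corollary}

The idea behind Theorem \ref{theorem2} is as follows. A third of the outcomes have a random mean vector. Its component $\vartheta_\perp$ orthogonal to the observed rows accounts for most of the least squares error, and is symmetric given those rows. The remaining outcomes are near copies of these. Their small deviations encode $b \vartheta_\perp$, for an unknown sign $b$, and almost nothing else. A candidate that assumes the correct sign can remove most of the error, but the data carry almost no information about which sign is correct.

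The obstacle is that $B$ and $\Sigma$ must be fixed before the errors are drawn, whereas $\vartheta_\perp$ depends on the errors. The parameters must therefore store an answer for every possible row space and reveal only the one that applies. We achieve this with a version for probability measures of the sets with prescribed projections of \citet{falconer1986}, built from the binary Kakeya construction in \citet{keich1999}. We combine it with random masks of the kind used in private computation \citep{feige1994}.

This argument uses unbounded coefficients and nearly singular covariance matrices. Neither is needed to rule out free tuning when $n$ is fixed. Let $\mathcal{C}_\kappa = \{ \Sigma : I \preceq \Sigma \preceq \kappa I \}$.

\begin{theorem} \label{theorem3}
  Fix $X$ and $X_0$.
  \begin{enumerate}
  \item[(i)] For every $\kappa > 1$ and $h > 0$, $\liminf_{q \to \infty} \rho_q(\mathcal{C}_\kappa, h) > 0$.
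  \item[(ii)] For every $\varepsilon > 0$ there are finite $\kappa$ and $h$, not depending on $q$, such that $\liminf_{q \to \infty} \rho_q(\mathcal{C}_\kappa, h) \geq 1 - \varepsilon$.
  \end{enumerate}
\end{theorem}

The proof gives two priors on $(B, \Sigma)$ under which the data have exactly the same distribution, but whose posterior means differ by a squared distance of order $q$. Thus, unlike in the case of known $\Sigma$, the Bayes rule is not determined by the marginal distribution of the data.

\subsection{Theoretical results for random coefficients} \label{sec:random}

Now suppose that $B_1, \ldots, B_q$ are independent draws from an unknown distribution $G$, independent of the errors. Expectations in the next result include the coefficients.

\begin{theorem} \label{theorem4}
  Fix $X$, $X_0$ and finite $h$ and $\kappa \geq 1$, and let $L_q = o(q)$ and $\log K_q = o(q^{1/2})$. For any candidates $\delta_1, \ldots, \delta_{K_q}$ there is a rule $\tilde{\delta}$, obtained by applying \eqref{rule2} to truncated candidates, such that
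  \[
    \limsup_{q \to \infty} \, \sup_{G, \Sigma} \left\{ E \ell_q(\tilde{\delta}) - E \min_{j \le K_q} \ell_q(\delta_j) \right\} \le 0.
  \]
  The supremum is over all $G$ supported on the centered ball of radius $h$ and all $\Sigma \succeq I$ with $\max_k \Sigma_{kk} \le \kappa$ and $\lambda_1(\Sigma) \le L_q$.
\end{theorem}

The candidates may be discontinuous and may use the residuals in any way, and one residual degree of freedom is enough. With $L_q = \kappa$ the covariance class is exactly $\mathcal{C}_\kappa$. Theorems \ref{theorem3} and \ref{theorem4} then concern the same model under the same bounds, and differ in whether the coefficients are fixed or independently sampled.

\section{Discussion} \label{discussion}

Our results are consistent with those of \citet{wang2021linear}, whose candidates form a fixed-dimensional family that is linear in the least squares estimates. They show that in the large-scale regime some restriction is unavoidable. With $n$ fixed, one can leave the coefficients unstructured and restrict the candidates, as they do. One can also leave the candidates arbitrary and assume that the coefficients are independently sampled, as in Theorem \ref{theorem4}. One cannot leave both unrestricted. The candidates in our lower bounds are artificial, however, and we make no claim that any particular method in common use is hard to tune.

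Several questions remain. Corollary \ref{corollary} does not identify the limiting price for finite $\gamma > 0$, or the value of $\gamma$ at which it becomes positive. The constants in Theorem \ref{theorem3} depend on $n$, and we do not know whether the price over $\mathcal{C}_\kappa$ vanishes when $\kappa$ is fixed and $q \gg n \to \infty$. Finally, Theorem \ref{theorem4} gives no rate, because its weights come from a compactness argument. Explicit weights would be needed to make that procedure practical.

\appendix

\section{Proof of Theorem \ref{theorem1}} \label{appendix:A}

We work in the form \eqref{canonical}. Let $\phi = \Vert \Sigma \Vert_F / \tr \Sigma$ and $\hat{\phi} = \Vert S \Vert_F / \hat{s}$. Both are at most one, $\phi^2 \le \lambda_1(\Sigma) / \tr \Sigma$, and $t^4 \Vert S \Vert_F^2 = \hat{\phi}$. The Wishart moment formulas give
\[
  E (W^\top W \Sigma^{-1} W^\top W) = m (m + q + 1) \Sigma,
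  \quad
  E \Vert W^\top W \Vert_F^2 = m (m + 1) \Vert \Sigma \Vert_F^2 + m (\tr \Sigma)^2.
\]
Since $(\tr \Sigma)^2 \le q \Vert \Sigma \Vert_F^2$, we have $E \Vert S \Vert_F \le \Vert \Sigma \Vert_F$. Also $E \hat{s} = \tr \Sigma$ and $\var(\hat{s}) = 2 \Vert \Sigma \Vert_F^2 / m$. The inequalities of Cauchy--Schwarz and Chebyshev therefore give
\begin{equation} \label{moments}
  E t^{-2} \le \phi^{1/2} \tr \Sigma,
  \quad
  E \hat{\phi} \le 2 \phi + P(\hat{s} < \tr \Sigma / 2) \le 10 \phi.
\end{equation}

Condition on $W$. Then $\tilde{e} = \tilde{Z} - \theta \sim N(0, \tilde{\Sigma})$ with $\tilde{\Sigma} = \Sigma + t^2 S^2$, and $\cov(\xi / t, \tilde{e}) = S$. Hence
\[
  \tilde{Z} - \xi / t - \theta = (I - S \tilde{\Sigma}^{-1}) \tilde{e} - \zeta,
\]
where $\zeta$ is centered normal, is independent of $(\tilde{Z}, U)$, and has covariance at most $t^{-2} I$. Let $D(z)$ be the squared distance from $\theta$ to the affine hull of $z$, $\delta_1(z, U, W)$ and $\delta_2(z, U, W)$. The hull in \eqref{rule1} has dimension at most two and is independent of $\zeta$. By the Pythagorean theorem,
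\begin{align*}
  E (\Vert \hat{\delta} - \theta \Vert^2 \mid W) - E \{ D(\tilde{Z}) \mid W \}
  &\le \tr \tilde{\Sigma} - 2 \tr S + \tr (S \tilde{\Sigma}^{-1} S) + 2 t^{-2} \\
  &\le \tr \Sigma - 2 \tr S + \tr (S \Sigma^{-1} S) + 3 t^{-2}.
\end{align*}
The expectation of the last line is at most $\{ (q + 1) / (m + q + 1) + 3 \phi^{1/2} \} \tr \Sigma$.

Since $E D(Z) \le \min_j E \Vert \delta_j - \theta \Vert^2$, it remains to compare $D(\tilde{Z})$ with $D(Z)$. Let $\beta = \lambda_1(\Sigma^{-1/2} S \Sigma^{-1/2})$. This is the squared operator norm of an $m \times q$ standard normal matrix divided by $m + q + 1$, so $E \beta^4$ is bounded by an absolute constant. Using $x - \log(1 + x) \le x^2 / 2$ for $x \geq 0$, the Kullback--Leibler divergence of $N(0, \tilde{\Sigma})$ from $N(0, \Sigma)$ is at most
\[
  \tfrac{1}{4} t^4 \Vert \Sigma^{-1/2} S^2 \Sigma^{-1/2} \Vert_F^2 \le \tfrac{1}{4} \beta^2 \hat{\phi}.
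\]
This also bounds $\int (\tilde{f}^{1/2} - f^{1/2})^2$ for the two normal densities $\tilde{f}$ and $f$. Moreover $D(z) \le \Vert z - \theta \Vert^2$, $E(\Vert \tilde{e} \Vert^4 \mid W) \le 3 (\tr \tilde{\Sigma})^2$, and $\tr \tilde{\Sigma} \le \tr \Sigma + \tr S \le (1 + \beta) \tr \Sigma$. Factoring $\tilde{f} - f$ as a difference of squares and applying the Cauchy--Schwarz inequality gives
\[
  E \{ D(\tilde{Z}) - D(Z) \mid W \} \le 3^{1/2} \beta (1 + \beta) \hat{\phi}^{1/2} \tr \Sigma.
\]
By \eqref{moments}, the right side has expectation at most $C \phi^{1/2} \tr \Sigma$. \qed

\section{Proof of Theorem \ref{theorem2}} \label{appendix:B}

We again use the form \eqref{canonical}, and write $\TV$ for total variation distance. The first two lemmas will also be used for Theorem \ref{theorem3}.

\begin{lemma} \label{lem:priors}
  Let $b$ be uniform on $\{-1, 1\}$. Given $b$, draw $(B, \Sigma)$ from a prior on the parameter set in \eqref{price}, with $E \tr \Sigma < \infty$, and let $P_b$ be the resulting law of the data. If $g$ is a statistic and $\Vert g \Vert$ and $\Vert \theta \Vert$ are at most $c$, then
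  \[
    \rho_q(\mathcal{S}, h) \, E \tr \Sigma \geq E \Vert \theta \Vert^2 - E \Vert \theta - b g \Vert^2 - 2 c^2 \TV(P_1, P_{-1}).
  \]
\end{lemma}

\begin{proof}
  Take as candidates the two posterior means $\delta^{(b)} = E(\theta \mid Y, b)$, and let $\bar{\delta} = E(\theta \mid Y)$. If a rule $\delta$ makes the ratio in \eqref{price} at most $\rho$ everywhere, then integrating over the priors gives
  \begin{align*}
    \rho \, E \tr \Sigma
    &\geq E \Vert \delta - \theta \Vert^2 - E \Vert \delta^{(b)} - \theta \Vert^2
    \geq E \Vert \delta^{(b)} - \bar{\delta} \Vert^2 \\
    &\geq 2 E \{ b g^\top (\delta^{(b)} - \bar{\delta}) \} - E \Vert g \Vert^2
    = 2 E (b g^\top \theta) - E \Vert g \Vert^2 - 2 E (b g^\top \bar{\delta}).
  \end{align*}
  The statistic $g^\top \bar{\delta}$ is bounded by $c^2$, so $E (b g^\top \bar{\delta}) \le c^2 \TV(P_1, P_{-1})$.
\end{proof}

\begin{lemma} \label{lem:sphere}
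  Let $r > N$, let $\vartheta$ be uniform on the sphere of radius $\tau$ in $\mathbb{R}^r$, and let $b$ be an independent uniform sign. Let $F$ be an independent $N \times r$ standard normal matrix with $\vartheta^\top$ added to its first row. Let $\vartheta_\perp$ be the projection of $\vartheta$ onto the null space of $F$. Then $(F, b \vartheta_\perp)$ is independent of $b$, $\vartheta_\perp \neq 0$ almost surely, and $E \Vert \vartheta_\perp \Vert^2 \to r - N$ as $\tau \to \infty$.
\end{lemma}

\begin{proof}
  Given $F$, the density of $\vartheta$ on the sphere depends only on its inner product with the first row. It is invariant under the orthogonal map that fixes the row space and negates the null space, which proves the first claim.

  Let $e_1, \ldots, e_N$ be the noise rows. These and $\vartheta$ are almost surely linearly independent, so $\vartheta$ is not in the row space. Finally, $\vartheta_\perp$ is also the projection of $-e_1$ onto the null space. Fix the direction of $\vartheta$ and let $\tau \to \infty$. The row space converges to the span of $\vartheta, e_2, \ldots, e_N$, which is independent of $e_1$. The last claim follows by dominated convergence.
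\end{proof}

Let $\mathcal{Q}$ be the linear space of functions
\[
  f(A) = f_0 + \tr(A V^\top) + f_2 \Vert A \Vert_F^2
\]
of an $N \times (r - N)$ matrix $A$, with coefficients $(f_0, V, f_2)$. For a distribution $\pi$ on $\mathcal{Q}$, let $\pi^A$ be the law of the number $f(A)$ when $f \sim \pi$. The next lemma is the main step. It stores a whole list of symbols in a random $f$, in such a way that the single number $f(A)$ reveals the $j$th symbol, and hides all later ones, when $A$ lies in the $j$th of a list of balls.

\begin{lemma} \label{lem:sundial}
  Let $\mu$ be an absolutely continuous law for $A$, let $O_1, \ldots, O_J$ be disjoint open balls, let $\mathcal{A}$ be a finite alphabet and let $\varepsilon > 0$. There are compactly supported distributions $\pi_a$ on $\mathcal{Q}$, indexed by the words $a$ of length at most $J$, and measurable maps $d_j(A, y) \in \mathcal{A}$, such that
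  \[
    \sum_{a \in \mathcal{A}^J} \sum_{j = 1}^J \int_{O_j} \left[ \TV(\pi_a^A, \pi_{a_1 \cdots a_j}^A) + \pi_a^A \{ y : d_j(A, y) \neq a_j \} \right] \mu(dA) \le \varepsilon.
  \]
\end{lemma}

\begin{proof}
  Let $x_1, x_2, \ldots$ be independent fair bits and let $x_0$ be independent and uniform on $[0, 1]$. For $u \geq 0$ define the random affine function
  \[
    \Gamma_k(u) = \sum_{i = 1}^k 2^{-i} x_i (u - i / k) + 2^{-k} x_0.
  \]
  Clearly $\vert \Gamma_k(u) \vert \le u + 2$. It has two further properties.
  \begin{itemize}
  \item If $u > 1$, then $\Gamma_k(u)$ has a density bounded by $u / (u - 1)$ for every $k$. Indeed, two bit strings that first differ at position $i$ give sums that differ by at least
    \[
      (u - i / k) \Big( 2^{-i} - \sum_{l = i + 1}^k 2^{-l} \Big) \geq (u - 1) 2^{-k}.
    \]
    Each string contributes density one on an interval of length $2^{-k}$, and at most $1 + 1 / (u - 1)$ of these intervals contain any point.
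  \item If $u < 1$, the Lebesgue measure of the support of $\Gamma_k(u)$ tends to zero as $k \to \infty$. To see this, let $i_0 = \lfloor u k \rfloor$. Given the first $i_0$ bits, the value lies in an interval of length at most $\sum_{i > i_0} 2^{-i} (i - i_0) / k + 2^{-k}$. The support thus has measure at most $2 / k + 2^{-(1 - u) k}$.
  \end{itemize}

  We construct $\pi_a$ by induction on the length of $a$, keeping every $\pi_a^A$ absolutely continuous. For the empty word, let $f$ be a constant that is uniform on $[0, 1]$. Write $a^-$ for $a$ without its last symbol. Given $\eta > 0$, at step $j$ we will arrange that
  \begin{equation} \label{step}
    \sum_{a \in \mathcal{A}^j} \left[ \int_{O_j^c} \TV(\pi_a^A, \pi_{a^-}^A) \, \mu(dA) + \int_{O_j} \pi_a^A \{ y : d_j(A, y) \neq a_j \} \, \mu(dA) \right] \le \eta.
  \end{equation}
  Since $O_j \subset O_i^c$ for all $i > j$, the triangle inequality then proves the lemma for small enough $\eta$.

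  Let $u(A)$ be the squared distance from $A$ to the center of $O_j$ divided by the squared radius, so that $\Gamma_k \circ u \in \mathcal{Q}$. Independently for each $a \in \mathcal{A}^j$, sample $f_{a1}, \ldots, f_{aM}$ independently from $\pi_{a^-}$. Given these samples, let $\pi_a$ be the law of $f_{aI} + s \, \Gamma_k \circ u$, where $I$ is uniform on $\{1, \ldots, M\}$ and $0 < s \le 1$. This law is compactly supported, and each $\pi_a^A$ is absolutely continuous because of $x_0$. We bound the expectation of the left side of \eqref{step} over the samples, choosing first $s$, then $M$, then $k$.

  Suppose that $u(A) > 1$. The density of $\pi_a^A$ is an average of $M$ independent functions bounded by $u(A) / [s \{ u(A) - 1 \}]$. They are supported in a bounded interval that does not depend on $s$, $M$ or $k$. Their mean is the density of the convolution of $\pi_{a^-}^A$ with the law of $s \Gamma_k \{ u(A) \}$. By continuity of translation in $L^1$, this convolution tends to $\pi_{a^-}^A$ in total variation as $s \to 0$, uniformly in $k$. For fixed $s$, the expected $L^1$ distance between the average and its mean is $O(M^{-1/2})$, again uniformly in $k$. The set $\{ u = 1 \}$ is $\mu$-null. By dominated convergence we can therefore choose $s$ and $M$ so that the first integrals in \eqref{step} have total expectation at most $\eta / 2$ for every $k$.

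  Now suppose that $u(A) < 1$, and let $S_a(A)$ be the support of $\pi_a^A$. Its Lebesgue measure is at most $Ms$ times that of the support of $\Gamma_k \{ u(A) \}$, and so tends to zero as $k \to \infty$, uniformly over the samples. Let $d_j(A, y)$ be the last symbol of the first word $a \in \mathcal{A}^j$ with $y \in S_a(A)$, and a fixed symbol if there is none. An error under $\pi_a^A$ requires $y \in S_{a'}(A)$ for some $a' \neq a$. Averaged over the samples, $f_{aI}(A)$ has the fixed absolutely continuous law $\pi_{a^-}^A$ and is independent of $\Gamma_k$ and $S_{a'}(A)$. The expected error probability therefore tends to zero. For large $k$, the second integrals in \eqref{step} have total expectation at most $\eta / 2$. Hence some realization of the samples satisfies \eqref{step}.
\end{proof}

Write $F = (F_1, F_2)$, where $F_1$ is $N \times N$, and from now on let $A = F_1^{-1} F_2$. The law $\mu$ of $A$ is absolutely continuous, and $F$ has the same null space as $(I, A)$. The last lemma shows that $r$ linear combinations of the columns of $F$ can reveal $f(A)$ and almost nothing else about $f$.

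\begin{lemma} \label{lem:mask}
  For each $f \in \mathcal{Q}$ and $L > 0$ there is a random $r \times r$ matrix $T$, whose law depends only on $(f, L)$ and which is bounded uniformly over compact sets of $f$, with the following properties for every fixed $F$ with $F_1$ invertible. The number $f(A)$ is a fixed function of $(F, FT)$. The total variation distance between the law of $FT$ and a law depending only on $(F, f(A), L)$ tends to zero as $L \to \infty$.
\end{lemma}

\begin{proof}
  Let $M_1$ and $M_2$ be independent and uniform on the centered balls of radius $L$ in the spaces of $N \times N$ matrices with trace zero and of $N \times (r - N)$ matrices. Put
  \[
    T = \begin{pmatrix} M_1 + f_0 I / N & M_2 \\ (V - M_2)^\top & f_2 I \end{pmatrix},
  \]
  and write $F_1^{-1} F T = (K_1, K_2)$. Given $F$, the matrix $FT$ is in one-to-one correspondence with the pair
  \[
    K_1 + A K_2^\top = M_1 + f_0 I / N + A V^\top + f_2 A A^\top,
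    \quad
    K_2 = M_2 + f_2 A.
  \]
  The first member has trace $f(A)$. The pair differs from $(M_1 + f(A) I / N, M_2)$ by a translation of $(M_1, M_2)$ within its own space, and this translation does not depend on $L$. Its effect in total variation vanishes as $L \to \infty$.
\end{proof}

We now prove the theorem. Let $N = m + 1$ and $r = \lfloor q / 3 \rfloor$. Since $3 (r - N) \geq q - 3m - 5$, it suffices to show that $\rho_q(\mathcal{W}, \infty) \geq 3 (r - N) / q$ when $r > N$. Take $(b, \vartheta, F)$ from Lemma \ref{lem:sphere}, with $\tau$ fixed, and let $\varepsilon > 0$.

\emph{Discretization.} Let $Q$ map the ball of radius $\tau$ in $\mathbb{R}^r$ to a finite subset $\mathcal{A}$ of itself, move each point by at most $\varepsilon$, and be locally constant at $b \vartheta_\perp$ almost surely. Such a map is obtained from a fine grid whose cell boundaries have probability zero. Let $\Pi(A)$ be the projection onto the null space of $(I, A)$, which is continuous in $A$. By the Vitali covering theorem, there are finitely many disjoint balls $O_j$ of arbitrarily small radii whose union has $\mu$-measure at least $1 - \varepsilon$. Denote their centers by $A_j$ and let
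\[
  v_j = Q \{ b \, \Pi(A_j) \vartheta \}, \quad j = 1, \ldots, J.
\]
These depend only on $(b, \vartheta)$. If the radii are small enough, then with probability at least $1 - 2 \varepsilon$,
\begin{equation} \label{good}
  A \in O_j \text{ and } v_j = Q(b \vartheta_\perp) \text{ for some } j.
\end{equation}

\emph{Encoding.} Identify $\mathcal{A}$ with a cyclic group, with operation $\oplus$, and let $z_1, \ldots, z_J$ be uniform on it, independently of each other and of everything else. Apply Lemma \ref{lem:sundial} to the balls in the order $O_1, \ldots, O_J$, and draw $f$ from the distribution indexed by $(v_1 \oplus z_1, \ldots, v_J \oplus z_J)$. Apply it again in the order $O_J, \ldots, O_1$, and draw $f'$ from the distribution indexed by $(z_J, \ldots, z_1)$. From $f$ and $f'$ draw $T$ and $T'$ as in Lemma \ref{lem:mask}. Each draw uses fresh randomness, so $(b, \vartheta, T, T')$ is independent of the noise in $F$. Let $H = (FT, FT')$.

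The two words are not independent of $A$. However, the joint probability of any given word and any set of values of $A$ is at most the $\mu$-measure of that set. Because Lemma \ref{lem:sundial} sums over all words, its bound applies to the expected errors under this joint law.

From $(F, H)$ we can compute $f(A)$ and $f'(A)$. When $A \in O_j$ we can then recover $v_j \oplus z_j$ and $z_j$, with total error probability at most $2 \varepsilon$. By \eqref{good}, there is a statistic $g_0(F, H)$ of norm at most $\tau$ with
\begin{equation} \label{decode}
  E \Vert g_0(F, H) - b \vartheta_\perp \Vert^2 \le \varepsilon^2 + 16 \tau^2 \varepsilon.
\end{equation}

\emph{The sign is hidden.} We change the joint law of $(b, F, H)$ in three steps.
\begin{enumerate}
\item Draw $H$ from the laws in Lemma \ref{lem:mask} that depend only on $F$, $f(A)$ and $f'(A)$. For large $L$ this costs at most $\varepsilon$ in total variation, by dominated convergence.
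\item When $A \in O_j$, draw $f(A)$ and $f'(A)$ from the laws indexed by the truncated words $(v_1 \oplus z_1, \ldots, v_j \oplus z_j)$ and $(z_J, \ldots, z_j)$. This costs at most $2 \varepsilon$. Only $z_j$ occurs in both words, so their joint law given $(b, \vartheta, F)$ depends only on $j$ and $v_j$.
\item Replace $v_j$ by $Q(b \vartheta_\perp)$, and set $H = 0$ if $A$ lies in none of the balls. By \eqref{good} this costs at most $2 \varepsilon$.
\end{enumerate}
After these changes $H$ is generated from $(F, b \vartheta_\perp)$ alone, so $(F, H)$ is independent of $b$ by Lemma \ref{lem:sphere}. In the original construction, the two conditional laws of $(F, H)$ given $b$ are therefore within $10 \varepsilon$ in total variation.

\emph{The regression model.} Let $\Xi$ and $\Xi'$ be independent $N \times r$ standard normal matrices, and replace $H$ by $H + \sigma (\Xi, \Xi')$. This cannot increase the total variation distance. By approximating $g_0$ in mean square by a continuous function of norm at most $\tau$ and then taking $\sigma > 0$ small, we keep \eqref{decode} with an additional $\varepsilon$ on the right. For $\eta > 0$, let the $N \times q$ matrix with rows $Z^\top, W_1^\top, \ldots, W_m^\top$ be
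\[
  \big( F, \ F + \eta (FT + \sigma \Xi), \ F + \eta (FT' + \sigma \Xi'), \ \Xi'' \big),
\]
where $\Xi''$ consists of $q - 3r$ further independent standard normal columns. Observing this matrix is equivalent to observing $F$, the noisy $H$, and $\Xi''$.

Given $(\vartheta, T, T')$, the rows are independent and normal. The first has mean $\theta = (\vartheta, \vartheta + \eta T^\top \vartheta, \vartheta + \eta T'^\top \vartheta, 0)$ and the others have mean zero. Their common covariance $\Sigma$ is positive definite, because each error row is an invertible linear function of a standard normal vector. Since $T$ and $T'$ are bounded, as $\eta \to 0$ the matrix $\Sigma$ converges uniformly to a matrix $\Sigma_0$ with unit diagonal and $\lambda_1(\vert \Sigma_0 \vert) = 3$. Thus $\Sigma \in \mathcal{W}$ for small $\eta$. Complete the prior by drawing the $\nu_j$ independently from $N(0, 4I - \Sigma)$. Then the $U_j$ are $N(0, 4I)$ and independent of $(b, \theta, \Sigma, Z, W)$, so $\TV(P_1, P_{-1}) \le 10 \varepsilon$.

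Apply Lemma \ref{lem:priors} with $g = (g_0, g_0, g_0, 0)$ and $c = 2 \tau$, and let $\eta \to 0$. This gives
\[
  q \, \rho_q(\mathcal{W}, \infty) \geq 3 \left( E \Vert \vartheta \Vert^2 - E \Vert \vartheta - b g_0 \Vert^2 \right) - 80 \tau^2 \varepsilon.
\]
As $\varepsilon \to 0$ the right side tends to $3 E \Vert \vartheta_\perp \Vert^2$, by \eqref{decode}. Letting $\tau \to \infty$ and using Lemma \ref{lem:sphere} completes the proof. \qed

\section{Proof of Theorem \ref{theorem3}} \label{appendix:C}

In this proof all the $\nu_j$ are zero, so that $B = (X^\top X)^{-1} X_0 \theta^\top / c_0$ and a bound on the entries of $\theta$ gives a bound on the columns of $B$. We take $(b, \vartheta, F)$ from Lemma \ref{lem:sphere} with $N = n$, and let $\Pi$ be the projection onto the null space of $F$. We first construct $n$ additional outcomes whose law given $(b, \vartheta, F)$ depends only on $F$ and one coordinate of $b \vartheta_\perp$.

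For $v \in \mathbb{R}^r$, $k \le r$ and an $n \times r$ matrix $\Lambda$, define
\[
  P_{v, k}(\Lambda) = \left[ \det(\Lambda \Lambda^\top) v - \Lambda^\top \mathrm{adj}(\Lambda \Lambda^\top) \Lambda v \right]_k.
\]
This is linear in $v$ and is a homogeneous polynomial of degree $2n$ in $\Lambda$. When $\Lambda$ has rank $n$, the bracket equals $\det(\Lambda \Lambda^\top)$ times the projection of $v$ onto the null space of $\Lambda$. Hence for invertible $n \times n$ matrices $C$, and by continuity for all $C$,
\begin{equation} \label{factor}
  P_{v, k}(C^\top F) = \det(C)^2 \det(F F^\top) (\Pi v)_k.
\end{equation}

For functions of an $r \times n$ matrix $T$, write $\hat{\psi}(\Lambda) = \int e^{i \tr(\Lambda T)} \psi(T) \, dT$. Let $\psi_0$ be the uniform density on $\{ \Vert T \Vert_F \le \eta \}$, and let $\psi_1$ be a smooth density supported in this ball. The function $\psi_{v, k}$ with Fourier transform $P_{v, k} \hat{\psi}_1$ is a real linear combination of derivatives of $\psi_1$. It is supported in the ball, has integral zero, and is bounded uniformly over $\Vert v \Vert \le \tau$. For some $\alpha > 0$, $\psi_0 + \alpha \psi_{v, k}$ is therefore a probability density for all such $v$ and all $k$.

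Draw $T$ from this density with $v = b \vartheta$, independently of the noise in $F$. Let $H = FT + \Xi$, where $\Xi$ is an independent $n \times n$ standard normal matrix. By \eqref{factor},
\[
  E \{ e^{i \tr(C^\top H)} \mid b, \vartheta, F \}
  =
  e^{-\Vert C \Vert_F^2 / 2} \left\{ \hat{\psi}_0(C^\top F) + \alpha \det(C)^2 \det(F F^\top) \hat{\psi}_1(C^\top F) \, (b \vartheta_\perp)_k \right\}.
\]
The conditional density of $H$ is thus of the form $p_F + (b \vartheta_\perp)_k \, s_F$. The real function $s_F$ has integral zero, and it is not identically zero because $\hat{\psi}_1(0) = 1$. Consequently the indicator $\iota = 1 \{ s_F(H) > 0 \}$ satisfies
\begin{equation} \label{signal}
  E(\iota \mid b, \vartheta, F) = a_0(F) + a_1(F) (b \vartheta_\perp)_k
\end{equation}
for known functions with $0 \le a_0 \le 1$ and $a_1 > 0$.

Call a block the matrix formed by $F$ and any finite number of such matrices $H$, each generated with its own $T$ and $\Xi$. Given $\vartheta$ and the matrices $T$, a block follows model \eqref{canonical} with a positive definite covariance. By Lemma \ref{lem:sphere}, it has exactly the same law for $b = 1$ and $b = -1$. If a block has $d$ outcomes, we form $q$ outcomes from $\lfloor q / d \rfloor$ blocks that share the sign $b$ and are otherwise independent, together with fewer than $d$ independent standard normal outcomes. Then $P_1 = P_{-1}$, and the remaining terms in Lemma \ref{lem:priors} are additive over blocks. Let $g_0 \in \mathbb{R}^r$ be a bounded statistic of one block, extended by zero to its other outcomes. We obtain
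\begin{equation} \label{blocks}
  \liminf_{q \to \infty} \rho_q(\mathcal{C}_\kappa, h) \geq \frac{2 E(b g_0^\top \vartheta) - E \Vert g_0 \Vert^2}{E \tr \Sigma_{\rm block}}
\end{equation}
whenever some fixed multiple of the block satisfies the constraints given by $\kappa$ and $h$, since rescaling the block does not change this ratio.

For (i), take $r = n + 1$ and a single $H$, with $k = 1$. As $\eta \to 0$ the covariance of the block tends uniformly to the identity. For small $\eta$ and $\tau$, the block multiplied by $\kappa^{1/4}$ therefore satisfies both constraints. Let $g_0$ be $\beta \{ \iota - a_0(F) \}$ times the first column of $\Pi$. By \eqref{signal}, the numerator of \eqref{blocks} is at least
\[
  2 \beta E \{ a_1(F) (\vartheta_\perp)_1^2 \} - \beta^2.
\]
The expectation is positive, because $\vartheta_\perp \neq 0$ and its coordinates are identically distributed. The numerator is thus positive for small $\beta > 0$.

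For (ii), fix $\eta = 1$ and use $M$ matrices $H$ for each $k \le r$. By \eqref{signal} and the law of large numbers, we can estimate $b \vartheta_\perp$ consistently as $M \to \infty$. Let $g_0$ be this estimate projected onto the ball of radius $\tau$. The numerator of \eqref{blocks} then tends to $E \Vert \vartheta_\perp \Vert^2$, so it exceeds $r - n - 1$ for large $\tau$ and $M$. Multiply all the matrices $H$ by a positive constant small enough that $\tr \Sigma_{\rm block} \le r + 1$, which loses no information. Because $\vartheta$ and the matrices $T$ range over compact sets, the means are bounded and the eigenvalues of $\Sigma_{\rm block}$ lie in a compact subset of $(0, \infty)$. A multiple of the block thus satisfies the constraints for some finite $\kappa$ and $h$. The bound \eqref{blocks} is at least $(r - n - 1) / (r + 1)$, which exceeds $1 - \varepsilon$ if $r$ was chosen large enough. \qed

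\section{Proof of Theorem \ref{theorem4}} \label{appendix:D}

We return to the original coordinates and write $K = K_q$. Let $\mu_k = X_0^\top B_k$ and $h_0 = h \Vert X_0 \Vert$. Truncate every coordinate of every candidate to $[-h_0, h_0]$, which cannot increase its loss. We show that for each $\varepsilon > 0$ some rule has limiting excess risk at most $C \varepsilon$, where $C$ does not depend on $\varepsilon$. Letting $\varepsilon$ decrease slowly with $q$ then proves the theorem. All limits below are uniform in $G$ and $\Sigma$.

Since $\Sigma \succeq I$, we can write $y_k = X B_k + \xi_k + e_k$, where the $\xi_k \sim N(0, I_n / 2)$ are independent of each other and of $B$ and $e = (e_1, \ldots, e_q)$, and $e$ is independent of $B$. The $e_k$ may be dependent. Each is $N\{0, (\Sigma_{kk} - 1/2) I_n\}$, so its density is at most $(2 \kappa)^{n/2}$ times the density $\gamma_0$ of $N(0, \kappa I_n)$. Let $\varphi$ be the density of $\xi_k$, and define
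\[
  g(z) = \int \varphi(z - X \beta) \, G(d\beta),
  \quad
  g_1(z) = \int X_0^\top \beta \, \varphi(z - X \beta) \, G(d\beta).
\]

\emph{The weights.} For a bounded measurable function $w$ with compact support, let
\[
  D(w, G) = \iint \left\vert \int w(z, z') g(z - x) \, dz - g_1(z' - x) \right\vert \gamma_0(x) \, dz' \, dx.
\]
For each $G$ there is a $w$ with $D(w, G) < \varepsilon$. Indeed, polynomials are dense in $L^1(\gamma_0)$, so $g_1(z' - x)$ can be approximated in this norm by a finite sum $\sum_l P_l(x) 1(z' \in R_l)$, with polynomials $P_l$ and bounded rectangles $R_l$. The map that takes a polynomial $Q$ to $x \mapsto \int Q(z) g(z - x) \, dz$ is the identity plus a map that lowers the degree, and so is invertible. Let $Q_l$ be the preimage of $P_l$. Then $\sum_l Q_l(z) 1(z' \in R_l)$, restricted to a sufficiently large ball in $z$, is the required $w$.

The set of distributions $G$ is weakly compact, and $g$ and $g_1$ are continuous in $L^1$ as functions of $G$, so $D(w, \cdot)$ is continuous. There are thus finitely many functions $w_i$ and a continuous partition of unity $\chi_i(G)$ such that $D(w_i, G) < \varepsilon$ whenever $\chi_i(G) > 0$. In \eqref{rule2} we use
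\[
  w = \sum_i \chi_i(\hat{G}) w_i,
  \quad
  \alpha = \{ \log(2K) \}^{1/2} q^{-3/4},
\]
and a ball whose radius $\zeta$ is at least $\Vert z - z' \Vert$ on the support of every $w_i$. Note that $q \alpha^2 \to 0$ and $\log(2K) / (q \alpha) \to 0$.

Here $\hat{G}$ is a uniformly consistent estimate of $G$, obtained as follows. Let $\hat{B}_k$ be the least squares estimates, and for $u \in \mathbb{R}^p$ let $s^2 = u^\top (X^\top X)^{-1} u$. The average of $\cos(s \, o_n^\top y_k)$ over $k$ has mean
\[
  \frac{1}{q} \sum_{k = 1}^q e^{-s^2 \Sigma_{kk} / 2} \geq e^{-s^2 \kappa / 2}.
\]
The average of $\exp(i u^\top \hat{B}_k)$ has this same mean multiplied by the characteristic function of $G$ at $u$. Both averages have variance $O\{ (1 + L_q) / q \}$, by the Gaussian Poincar\'e inequality and the independence of the $B_k$. Their ratio is therefore consistent for the characteristic function. For a dense sequence $u_l$, the metric $\sum_l 2^{-l} \min \{ 1, \vert \psi(u_l) - \psi'(u_l) \vert \}$ between characteristic functions induces the weak topology on our compact set. We let $\hat{G}$ minimize this distance to the ratios, to within $1 / q$.

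\emph{The perturbation is harmless.} Given $(B, e)$, the columns of both $Y$ and $\tilde{Y}$ are independent, and the $\chi^2$ divergence of the law of $\tilde{y}_k$ from that of $y_k$ is at most $\alpha^2 e^{2 \zeta^2}$. Since $q \alpha^2 \to 0$, the total variation distance between the laws of $(B, \tilde{Y})$ and $(B, Y)$ tends to zero. The losses are bounded, so the expected smallest loss among the $\delta_j(\tilde{Y})$ is $E \min_j \ell_q(\delta_j) + o(1)$.

\emph{The criterion is accurate.} Let $\omega_{ik}$ be $\omega_k$ computed with $w_i$ in place of $w$, and let
\[
  \Delta_i = \max_{j \le K} \left\vert \frac{1}{q} \sum_{k = 1}^q (\omega_{ik} - \mu_k) \delta_{jk}(\tilde{Y}) \right\vert.
\]
Let $\mathcal{F}$ be generated by $(e, \tilde{Y})$. Given $\mathcal{F}$, the $\delta_{jk}(\tilde{Y})$ are constants and the triples $(B_k, I_k, y_k)$ are independent over $k$. Let $f_k$ be the density of $\tilde{y}_k$ given $e$, and let $\bar{g}_1$ be the convolution of $g_1$ with the uniform density on the ball. By Bayes' formula, at $\tilde{y}_k = z'$,
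\begin{align*}
  f_k(z') E(\omega_{ik} \mid \mathcal{F}) &= \int w_i(z, z') g(z - e_k) \, dz, \\
  f_k(z') E(\mu_k \mid \mathcal{F}) &= (1 - \alpha) g_1(z' - e_k) + \alpha \bar{g}_1(z' - e_k).
\end{align*}
It follows that $E \vert E(\omega_{ik} - \mu_k \mid \mathcal{F}) \vert \le (2 \kappa)^{n/2} D(w_i, G) + 2 \alpha h_0$. The variables $\omega_{ik} - \mu_k$ are bounded by $C_\varepsilon / \alpha$, and the sum of their conditional variances has expectation at most $C_\varepsilon q / \alpha$, for a constant $C_\varepsilon$ free of $q$. We apply Bernstein's inequality conditionally on $\mathcal{F}$, with a union bound over $j$, and then take expectations. This gives
\[
  E \Delta_i \le h_0 (2 \kappa)^{n/2} D(w_i, G) + 2 \alpha h_0^2 + C_\varepsilon' \left[ \left\{ \frac{\log(2K)}{q \alpha} \right\}^{1/2} + \frac{\log(2K)}{q \alpha} \right].
\]
In particular each $\Delta_i$ is $O_P(1)$, and $E \sum_i \chi_i(G) \Delta_i \le C \varepsilon + o(1)$.

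Apart from a term that does not depend on $j$, the criterion \eqref{rule2} differs from the loss of $\delta_j(\tilde{Y})$ by at most $2 \sum_i \chi_i(\hat{G}) \Delta_i$. The loss of the selected candidate therefore exceeds the smallest loss by at most
\[
  \min \Big\{ 4 h_0^2, \ 4 \sum_i \chi_i(\hat{G}) \Delta_i \Big\}.
\]
The $\chi_i$ are uniformly continuous, so $\sum_i \chi_i(\hat{G}) \Delta_i = \sum_i \chi_i(G) \Delta_i + o_P(1)$. The expectation of the last display is thus at most $4 C \varepsilon + o(1)$, which completes the proof. \qed

\end{document}
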